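\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,bm,cite}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rmk}{Remark}

\begin{document}
\title{The Capacity of Nonadaptive Tropical Group Testing with Two Infections and $q$ Batches per Test,\\ for All but Finitely Many $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In tropical group testing, a specimen may join a pooled PCR test after a delay. Kwan and Wang construct tropical codes from doubly disjunct block designs, with no limit on how many different delays a test uses. We ask how few tests are possible when each test uses at most $q$ different delays, that is, receives its specimens in at most $q$ batches. For at most two infected persons, we prove that $t$ nonadaptive zero-error tests can screen at most $(2-\frac1{q+1})^t$ people. For every fixed $q$ such that $q+1$ does not divide $360360$, we attain this bound up to a polynomial factor in $t$, using a doubly disjunct design and maximum delay linear in $t$. For these $q$ the capacity is therefore exactly $\log_2(2-\frac1{q+1})$. When the maximum delay is instead a fixed number $\ell$, we show that the best rate for two infected persons falls short of $1$ by at least $\Omega(1/\ell)$ and at most $O(\log \ell/\ell)$.
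\end{abstract}

\section{Introduction}

A polymerase chain reaction (PCR) test doubles the viral material in a tube once per cycle. It reports the first cycle at which the material can be detected, called the \emph{Ct value}, or $\infty$ if there is no virus. In a tube holding several specimens, the reading is essentially that of the most heavily infected one. A specimen that enters the tube $\delta$ cycles late behaves as though its Ct value were larger by $\delta$.

Wang, Gabrys and Vardy~\cite{WGV} turned these facts into a model of group testing. A plan of $t$ tests for $n$ people is a \emph{schedule matrix} $S\in(\Z_{\ge0}\cup\{\infty\})^{t\times n}$. Here $S_{aj}$ is the delay of person $j$ in test $a$, and $\infty$ means that the person is left out. If $\vec x\in(\Z_{\ge0}\cup\{\infty\})^n$ lists the Ct values, test $a$ returns
\[
(S\odot\vec x)_a=\min_{j}\,(S_{aj}+x_j).
\]
The matrix is a \emph{$(t,n,d)$-tropical code} if $\vec x\mapsto S\odot\vec x$ is injective on vectors with at most $d$ finite entries. Its \emph{maximum delay} is its largest finite entry, and its \emph{rate} is $(\log_2n)/t$.

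Delays save tests. For $d=2$, a code without delays needs at least $(2-o(1))\log_2n$ tests, while unrestricted delays bring this down to $(1+o(1))\log_2 n$~\cite{WGV}. But every new delay value in a test is another occasion on which material must be added to that tube. Kwan and Wang~\cite{KW} obtain codes by constructing doubly disjunct block designs, and the general schedule that they place on these designs gives every specimen in a tube its own delay. We measure this cost as follows.

\begin{defn}
A schedule matrix is \emph{$q$-batch} if each row contains at most $q$ distinct finite values. The values may differ from row to row. Let $n_q(t)$ be the largest $n$ for which a $q$-batch $(t,n,2)$-tropical code exists. The \emph{capacity} is $\lim_{t\to\infty}(\log_2n_q(t))/t$, when this limit exists.
\end{defn}

In this paper we determine how far constructions for $d=2$ can be improved under this constraint. Put
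\[
\beta_q=2-\frac1{q+1}.
\]
Theorem~\ref{thm:converse} shows that $n_q(t)\le\beta_q^t$ for all $q$ and $t$. Theorem~\ref{thm:main} matches this up to a polynomial factor in $t$ for every fixed $q$ such that $q+1$ does not divide $360360=\operatorname{lcm}(1,\dots,15)$. This covers all but finitely many $q$, including every $q\ge15$ for which $q+1$ is a prime power. The codes are doubly disjunct and have maximum delay below $q^2t$. Theorem~\ref{thm:delay} treats a fixed maximum delay $\ell$, where the loss in rate given by Theorem~\ref{thm:converse} turns out to be correct up to a factor $O(\log\ell)$.

{\bf Notation.} We write $[t]=\{1,\dots,t\}$, and $\log$ has base $2$. A \emph{column} is a map $c:[t]\to\Z_{\ge0}\cup\{\infty\}$, and its \emph{block} is $B(c)=\{a:c(a)<\infty\}$. Families are calligraphic, and random matrices and vectors are bold. For a matrix $H$ with $t$ columns, $H_Z$ is the submatrix formed by the columns indexed by $Z\subseteq[t]$.

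\section{Summary of Existing Results}
\label{sec:summary}

The blocks of the columns of a schedule matrix form its \emph{block design}. We need one property of designs, introduced in~\cite{WGV}.

\begin{defn}
A family $\mathcal G$ of subsets of $[t]$ is \emph{$1$-doubly disjunct} if $|Z\setminus B|\ge2$ for all distinct $Z,B\in\mathcal G$.
\end{defn}

Sort the $w$-subsets of $[t]$ by the sum of their elements modulo $t$. Two sets that differ by a single exchange land in different classes. The largest class is therefore a $1$-doubly disjunct design with at least $\frac1t\binom tw$ blocks. This is the construction of Graham and Sloane~\cite{GS}.

Using such designs, \cite[Theorem~17]{WGV} gives codes for $d=2$ with $\log n+O(\log\log n)$ tests and delays of order up to $n$. By concatenation, \cite[Theorem~22]{WGV} achieves about $1.01\log n$ tests with maximum delay about $\log n/\log\log n$. For general $d$, Kwan and Wang~\cite{KW} obtain doubly disjunct designs either by repeating every test of a disjunct design or by sampling the tests independently. Small-error tropical testing without delays is studied in~\cite{PJA}.

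For lower bounds, the design of a code with $d=2$ is an antichain~\cite[Theorem~25]{WGV}, so $t\ge\log n$. Also, two persons with Ct value $0$ produce one of at most $(q+1)^t$ outcomes, so $\binom n2\le(q+1)^t$. For $q\ge3$, neither bound keeps the rate away from $1$, and we know of no published bound that does.

The closest work in method concerns \emph{cancellative} families, in which $A\cup B\ne A\cup C$ for distinct members $A,B,C$. Frankl and F\"uredi~\cite{FF} showed that such a family on $t$ points has at most $(3/2+o(1))^t$ members. Tolhuizen~\cite{Tol} matched this using information sets and cosets of a binary linear code. Fang and Huang~\cite{FH} recently proved the sharp bound for cancellative pairs of families, and Chang~\cite{Chang} gave a Fourier-analytic proof. Since $\beta_1=3/2$, Theorem~\ref{thm:converse} can be viewed as an extension of the Frankl--F\"uredi bound to sets whose elements carry labels.

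Our construction starts from a $(q+1)$-ary form of Tolhuizen's idea. That idea identifies one person when the other is known. A tropical code must also cope with unknown Ct values and tell apart two disjoint pairs of persons, and most of Section~\ref{sec:construction} is devoted to these requirements.

\section{Result I: A Lower Bound on the Number of Tests}

A heavily infected person hides everyone else in the tests that contain them. We show that this alone limits the rate.

\begin{thm}
\label{thm:converse}
For all $q,t\ge1$, every $q$-batch $(t,n,2)$-tropical code satisfies $n\le\beta_q^t$.
\end{thm}

\begin{IEEEproof}[\bf Proof]
Put $Q=q+1$. Let the columns be $c_1,\dots,c_n$, and let $L\ge0$ be an integer bounding their finite entries.

We first claim that, for each $j$, the restrictions of $c_1,\dots,c_n$ to $[t]\setminus B(c_j)$ are pairwise distinct. For $k\in[n]$, let $\vec x^{(k)}$ give Ct value $0$ to person $j$, Ct value $L$ to person $k$ if $k\ne j$, and $\infty$ to everyone else. A test $a\in B(c_j)$ returns $c_j(a)$, whatever $k$ is. Any other test returns $c_k(a)+L$. The $n$ vectors $\vec x^{(k)}$ are distinct, so the claim follows.

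Let $M_{aj}=1$ if $a\in B(c_j)$, and $M_{aj}=0$ otherwise. Define positive weights by
\begin{gather*}
\phi(0,1)=\phi(1,1)=1,\\
\phi(1,0)=Q^{-2},\qquad \phi(0,0)=1-qQ^{-2},
\end{gather*}
and let $\Phi_{kj}=\prod_{a\in[t]}\phi(M_{ak},M_{aj})$. Only tests outside $B(c_j)$ affect this product. In each such test, the value $\infty$ has weight $1-qQ^{-2}$, and each of the at most $q$ finite values has weight $Q^{-2}$. All possible restrictions to these tests therefore have total weight at most $1$. By the claim, $\sum_k\Phi_{kj}\le1$. Summing over $j$ and using the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq:sym}
n\ge\sum_{j,k}\frac{\Phi_{kj}+\Phi_{jk}}2\ge\sum_{j,k}\prod_{a\in[t]}\kappa(M_{ak},M_{aj}),
\end{equation}
where $\kappa(y,z)=\sqrt{\phi(y,z)\phi(z,y)}$.

With rows and columns indexed by $0,1$, the matrix of $\kappa$ is
\[
\begin{bmatrix}1-\frac q{Q^2}&\frac1Q\\[2pt]\frac1Q&1\end{bmatrix}
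=\frac{Q}{2q+1}\begin{bmatrix}1&1\\1&1\end{bmatrix}
+\frac q{2q+1}\begin{bmatrix}\frac{q^2}{Q^2}&-\frac qQ\\[2pt]-\frac qQ&1\end{bmatrix}.
\]
Thus $\kappa(y,z)=\beta_q^{-1}+h(y)h(z)$, where $h(1)=\sqrt{q/(2q+1)}$ and $h(0)=-(q/Q)h(1)$. Expanding the product turns the right side of~\eqref{eq:sym} into
\[
\sum_{A\subseteq[t]}\beta_q^{|A|-t}\Big(\sum_j\prod_{a\in A}h(M_{aj})\Big)^2.
\]
Every term is nonnegative, and the term $A=\emptyset$ equals $n^2\beta_q^{-t}$. Hence $n\ge n^2\beta_q^{-t}$.
\end{IEEEproof}

\begin{rmk}
For $q=1$ the bound is not tight, because $\binom n2\le2^t$ and $\sqrt2<3/2$. A matching construction must therefore exclude some $q$.
\end{rmk}

\section{Result II: A Matching Probabilistic Construction}
\label{sec:construction}

We first isolate two ways in which a code can fail. The construction prevents the first by linear algebra, and makes the second rare enough to be removed by deleting columns.

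\subsection{Definition}

\begin{defn}
Let $\vec x\in\Z^4$. A quadruple $(c_1,c_2,c_3,c_4)$ of columns is an \emph{$\vec x$-collision} if, for all $a\in[t]$,
\begin{equation}
\label{eq:collision}
\min_{i\in\{1,2\}}\big(c_i(a)+x_i\big)=\min_{i\in\{3,4\}}\big(c_i(a)+x_i\big).
\end{equation}
\end{defn}

\begin{lemma}
\label{lem:criterion}
Let $\mathcal C$ be a set of columns with finite entries at most $L$, whose blocks are distinct and have a common size $w\ge1$. Suppose that
\begin{enumerate}
\item[(A)] there are no distinct $c,c',c''\in\mathcal C$ and $\delta\in\Z$ with $c'(a)=c''(a)+\delta$ for all $a\notin B(c)$;
\item[(B)] no four distinct members of $\mathcal C$ form an $\vec x$-collision with $\vec x\in\{0,\dots,3L+3\}^4$.
\end{enumerate}
Then the columns in $\mathcal C$ form a $(t,|\mathcal C|,2)$-tropical code.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Suppose two distinct inputs, with infected sets $X$ and $Y$ of size at most two, have the same outcome. The blocks of $X$ and of $Y$ then have the same union. No block is empty or contains another, so $X=Y$ if either set has size at most one. If $X=Y$, each infected person is the only infected person in some test, which forces the two inputs to be equal. Hence $|X|=|Y|=2$ and $X\ne Y$.

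If $X$ and $Y$ share a person, the tests avoiding that person contradict (A). Otherwise we have an $\vec x$-collision of four distinct columns. Translate $\vec x$ so that its least entry is $0$, and shrink to $L+1$ every larger gap between consecutive entries in sorted order. This changes no comparison between the numbers $c_i(a)+x_i$. So~\eqref{eq:collision} still holds, contradicting (B).
\end{IEEEproof}

\begin{lemma}
\label{lem:count}
For each $Z\subseteq[t]$ and $a\in Z$, fix a set $D(Z,a)$ of at most $P$ finite delays. Call a column $c$ admissible if $|B(c)|=w$ and $c(a)\in D(B(c),a)$ for all $a\in B(c)$. For each $\vec x$, the admissible columns form at most $P^{4w}(1+10/P)^t$ $\vec x$-collisions.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Fix the blocks $Z_1,\dots,Z_4$, and let $k_a$ of them contain $a$, so that $\sum_ak_a=4w$. We count the ways to fill in row $a$.

If $k_a=0$ there is one way. If $a$ lies in exactly one of $Z_1\cup Z_2$ and $Z_3\cup Z_4$ there is none. There are eight membership patterns in which $a$ lies in both unions and $k_a\le3$. In these, one side of~\eqref{eq:collision} has a single finite entry, which the other side determines, so there are at most $P^{k_a-1}$ ways. If $k_a=4$, the left side determines one of the two entries on the right, so there are at most $2P^3$ ways.

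After division by $P^{k_a}$, these bounds add up to $1+10/P$ over the sixteen patterns. Multiplying over $a$ and summing over the blocks proves the lemma.
\end{IEEEproof}

\subsection{Construction}

Fix $q$ such that $Q=q+1$ does not divide $360360$. Then some prime power $P\ge16$ divides $Q$. Write $Q=RP$, and let $\Z_R$ be the integers modulo $R$. If $R=1$, all conditions over $\Z_R$ below are vacuous.

Fix a bijection
\[
\lambda:\Z_R\times\F_P\longrightarrow\{0,\dots,q-1\}\cup\{\infty\}
\]
with $\lambda(0,0)=\infty$. A \emph{word} is a pair $z=(u,v)\in\Z_R^t\times\F_P^t$, with symbols $z(a)=(u(a),v(a))$. We identify it with the column
\begin{equation}
\label{eq:column}
c_z(a)=(qt+a)\,\lambda(z(a)).
\end{equation}
Any set of words gives a $q$-batch matrix with maximum delay below $q^2t$. The multipliers in~\eqref{eq:column} have the following property.

\begin{itemize}
\item[($*$)] A nonzero integer occurs as a difference of two finite delays in at most one test.
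\end{itemize}

Indeed, if $k(qt+a)=k'(qt+a')$ with $1\le k,k'<q$, then $|k-k'|qt=|k'a'-ka|<qt$. Hence $k=k'$ and $a=a'$.

Let $t\ge3$ and $w=\lfloor (t+1)q/(2q+1)\rfloor$. This choice maximizes $\binom tw(q/Q)^w$ among the $t+1$ terms in the binomial expansion of $(1+q/Q)^t=\beta_q^t$. Since $q\ge15$, we have
\begin{equation}
\label{eq:w}
\binom tw\Big(\frac qQ\Big)^w\ge\frac{\beta_q^t}{t+1},\qquad w\ge\frac{15t}{31}-1.
\end{equation}
Let $\mathcal G$ be a Graham--Sloane design of $w$-subsets of $[t]$ with $|\mathcal G|\ge\frac1t\binom tw$.

Choose, independently and uniformly at random, matrices $\bm H\in\Z_R^{w\times t}$ and $\bm K\in\F_P^{w\times t}$, a vector $\bm s\in\Z_R^w$, and one vector $\bm r_u\in\F_P^w$ for every $u\in\Z_R^t$. A word $(u,v)$ with block $Z$ is
\begin{itemize}
\item a \emph{candidate} if $Z\in\mathcal G$, $\bm H_Z$ is invertible and $\bm Hu=\bm s$;
\item \emph{kept} if it is a candidate, $\bm K_Z$ is invertible and $\bm Kv=\bm r_u$.
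\end{itemize}
The dependence of $\bm r_u$ on $u$ is what lets us handle alphabet sizes that are not prime powers.

\begin{lemma}
\label{lem:kept}
The kept words have distinct blocks and satisfy (A). Their expected number is at least $\beta_q^t/(2Q^2t^2)$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Suppose kept words $(u,v)$ and $(u',v')$ agree outside the block $Z$ of some kept word. Then $u-u'$ is supported on $Z$ and $\bm H(u-u')=0$, so $u=u'$. It follows that $\bm K(v-v')=0$, and in the same way $v=v'$. In particular, kept words have distinct blocks.

Now suppose that $c,c',c'',\delta$ violate (A). As $\mathcal G$ is $1$-doubly disjunct, $\delta$ is a difference of finite delays in at least two tests. By ($*$), $\delta=0$. Then $c'$ and $c''$ agree outside $B(c)$, so they are equal, a contradiction.

A uniform square matrix over a finite field is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. A matrix over $\Z_R$ is invertible exactly when it is invertible modulo each prime dividing $R$, and for a uniform matrix these events are independent. Counting $\F_P$, at most $\log Q$ fields are involved. So for fixed $Z$, both $\bm H_Z$ and $\bm K_Z$ are invertible with probability at least $4^{-\log Q}=Q^{-2}$. Given $\bm H$ and $\bm K$, a fixed word satisfies the two equations with probability $Q^{-w}$. There are $q^w|\mathcal G|$ words with a block in $\mathcal G$, so~\eqref{eq:w} gives the stated expectation.
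\end{IEEEproof}

\subsection{Performance of the construction}

\begin{thm}
\label{thm:main}
Fix $q$ such that $q+1$ does not divide $360360$. For all sufficiently large $t$ there is a $q$-batch $(t,n,2)$-tropical code with
\[
n\ge\frac{\beta_q^t}{4(q+1)^2t^2}.
\]
Its block design is $1$-doubly disjunct, and its maximum delay is less than $q^2t$.
\end{thm}

The remaining ingredient is a bound on collisions. Words are not kept independently, so we sort quadruples by their linear dependencies.

\begin{lemma}
\label{lem:collisions}
For each $\vec x\in\Z^4$, the expected number of $\vec x$-collisions of four distinct kept words is at most $241P^4(1.85)^t$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Condition on $\bm H$ and $\bm s$. This fixes the set of candidates, and candidates with the same block have the same $u$. By Lemma~\ref{lem:kept}, we need only consider collisions of candidates $z_i=(u_i,v_i)$, $i\in[4]$, whose blocks $Z_i$ are distinct. Write $c_i$ for their columns.

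Let $\{e_u\}$ be a basis of a vector space over $\F_P$, indexed by $u\in\Z_R^t$. Lift each word $z=(u,v)$ to $\hat z=(v,e_u)$. The matrix $\bm K$ and the vectors $-\bm r_u$ together form a uniformly random linear map into $\F_P^w$, and the equation $\bm Kv=\bm r_u$ says that this map sends $\hat z$ to zero. So if $\hat z_1,\dots,\hat z_4$ have rank $\rho$, all four words are kept with probability at most $P^{-\rho w}$.

Partition $[4]$ into classes according to the value of $u_i$. A relation $\sum_i\alpha_i\hat z_i=0$ means that
\begin{equation}
\label{eq:relation}
\sum_{i=1}^4\alpha_iv_i=0,\qquad\sum_{i\in I}\alpha_i=0\ \text{ for each class }I.
\end{equation}
The lifts of two distinct words are linearly independent. Hence $\rho\ge2$, and a nontrivial relation has at least three nonzero coefficients.

\emph{Rank $4$.} The block of a candidate determines $u$, leaving at most $P$ possible delays in each test. By Lemma~\ref{lem:count}, these collisions contribute at most $(1+10/P)^t\le(13/8)^t$ to the expectation.

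\emph{Rank $3$.} Fix the partition and a nontrivial relation $\alpha$. There are at most $15P^4$ choices. Since at most one coefficient vanishes, we may assume by symmetry that $\alpha_3\alpha_4\ne0$. Given $Z_1$ and $Z_2$, there are at most $P^{2w}$ choices of $z_1,z_2$. We count the completions test by test.

If $a\notin Z_1\cup Z_2$, then $z_3(a)=z_4(a)=(0,0)$. Otherwise one of $z_3(a),z_4(a)$ attains the known finite minimum in~\eqref{eq:collision}, and this determines that symbol. Say it is $z_3(a)$; the other case is symmetric. Because $\alpha_4\neq0$, the first equation in~\eqref{eq:relation} determines $v_4(a)$. The second shows that index $4$ shares its class with another index, which determines $u_4(a)$. So there are at most $2^{|Z_1\cup Z_2|}$ completions.

The sum of $2^{|Z_1\cup Z_2|}$ over all pairs of subsets of $[t]$ is $7^t$. By~\eqref{eq:w} and $16^{15/31}>3.8$, rank $3$ contributes at most
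\[
15P^4\,7^tP^{2w-3w}\le240P^4(7/3.8)^t\le240P^4(1.85)^t.
\]

\emph{Rank $2$.} We show that no such collision exists. For $i\in\{3,4\}$ there is a relation whose nonzero coefficients are exactly $\alpha_1,\alpha_2,\alpha_i$. No class can contain exactly one of these three indices, so all the $u_i$ are equal. By~\eqref{eq:relation}, $v_i=v_1+\theta_i(v_2-v_1)$ for distinct scalars $\theta_1,\dots,\theta_4$.

Let $A=\{a:v_1(a)\ne v_2(a)\}$. The four symbols coincide in every test outside $A$, and are pairwise distinct in every test of $A$. In particular, a test $a\in A$ is missed by at most one of the four blocks. Both sides of~\eqref{eq:collision} are then finite, so for some $i\in\{1,2\}$ and $j\in\{3,4\}$,
\[
x_j-x_i=c_i(a)-c_j(a)\ne0.
\]
By ($*$), each pair $(i,j)$ accounts for at most one test, and so $|A|\le4$. On the other hand, by double disjunctness each block $Z_i$ misses at least two tests of any other block $Z_j$. These tests lie in $A$, and none is missed by two of the blocks. Hence $|A|\ge8$, a contradiction.

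Adding the contributions of ranks $4$ and $3$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}]
Let $L=q^2t$. For every $\vec x\in\{0,\dots,3L+3\}^4$, delete one word from each $\vec x$-collision of four distinct kept words. By Lemmas~\ref{lem:criterion} and~\ref{lem:kept}, the remaining words form a tropical code, and its design is contained in $\mathcal G$. By Lemmas~\ref{lem:kept} and~\ref{lem:collisions}, its expected size is at least
\[
\frac{\beta_q^t}{2Q^2t^2}-241P^4(3L+4)^4(1.85)^t.
\]
Since $\beta_q\ge31/16>1.85$, this exceeds $\beta_q^t/(4Q^2t^2)$ for large $t$. Some outcome of the random choices is at least this large.
\end{IEEEproof}

Combining Theorems~\ref{thm:converse} and~\ref{thm:main} gives the main conclusion.

\begin{cor}
\label{cor:capacity}
Fix $q$ such that $q+1$ does not divide $360360$. The capacity exists and equals $\log\beta_q$. The least $t$ for which a $q$-batch $(t,n,2)$-tropical code exists is
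\[
\frac{\log n}{\log\big(2-\frac1{q+1}\big)}+O(\log\log n).
\]
\end{cor}

\section{Result III: A Construction with Bounded Delay}

A code with maximum delay at most $\ell$ is $(\ell+1)$-batch, so Theorem~\ref{thm:converse} applies to it. The delays in~\eqref{eq:column} grow with $t$, however, so we need a different construction to see how sharp that bound is.

\begin{thm}
\label{thm:delay}
There is an absolute constant $t_0$ such that the following holds. If $m\ge64$ is even and $t\ge t_0$ is a multiple of $m$, there is a $(t,n,2)$-tropical code with maximum delay less than $64m$ and
\[
n\ge\frac12\left(\frac1{4m}\binom m{m/2}\right)^{t/m}.
\]
\end{thm}

Choose a prime $p$ with $2m<p<4m$. For a finite set $Z$ of integers, let $\sigma(Z)\in\F_p$ be the sum of its elements and let
\[
f_Z(X)=\prod_{b\in Z}(X-b)\in\F_p[X].
\]
If $Z\subseteq[m]$ and $a\in[m]$, then $f_Z(a+m)\ne0$. Let $\mathcal H$ be a largest family of $(m/2)$-subsets of $[m]$ on which $\sigma$ is constant, so that $|\mathcal H|\ge\frac1{4m}\binom m{m/2}$.

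Recovering a set from a nearby set and a few values of $f_Z$ is the idea behind set reconciliation~\cite{MTZ}. Here the values will be known only up to a common factor. Evaluating at the shifted points $a+m$ removes that ambiguity.

\begin{lemma}
\label{lem:poly}
Let $B,Z,Z'\in\mathcal H$ satisfy $Z\setminus B=Z'\setminus B=W$. Suppose that for some $\alpha\in\F_p$ we have $f_Z(a+m)=\alpha f_{Z'}(a+m)$ for all $a\in W$. Then $Z=Z'$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Suppose not. Put $U=Z\setminus Z'$, $V=Z'\setminus Z$ and $k=|U|=|V|\ge1$. The set $(Z\cup Z')\setminus W$ lies in $B$ and has $m/2+k-|W|$ elements. So $|W|\ge k$, and equality forces $B=(Z\cup Z')\setminus W$.

The polynomial $f_U-\alpha f_V$ is nonzero and has degree at most $k$. Cancelling $f_{Z\cap Z'}(a+m)$ shows that it vanishes at $a+m$ for all $a\in W$. Hence $|W|=k$, $\alpha\ne1$, and
\[
f_U-\alpha f_V=(1-\alpha)\prod_{a\in W}(X-a-m).
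\]
Comparing coefficients of $X^{k-1}$ gives
\[
\sigma(U)-\alpha\sigma(V)=(1-\alpha)\big(\sigma(W)+km\big).
\]
Now $\sigma(Z)=\sigma(Z')$ gives $\sigma(U)=\sigma(V)$. Also $\sigma(B)=\sigma(Z)+\sigma(V)-\sigma(W)$ gives $\sigma(W)=\sigma(V)$. Therefore $km=0$ in $\F_p$, which is impossible since $1\le k,m<p$.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:delay}]
Split the tests into $t/m$ segments, each identified with $[m]$. Create one person for each choice of a member of $\mathcal H$ in every segment. Their blocks are distinct and have size $w=t/2$. The number of persons is $n_0=|\mathcal H|^{t/m}$, and $n_0\ge1.7^t$ because
\begin{equation}
\label{eq:H}
|\mathcal H|\ge\frac{2^m}{4m(m+1)}\ge1.7^m\qquad(m\ge64).
\end{equation}

Let $\gamma$ generate $\F_p^*$. Define $\mu(Z,a)\in\{0,\dots,p-2\}$ by $\gamma^{\mu(Z,a)}=f_Z(a+m)$. A person who has the set $Z$ in a segment enters test $a\in Z$ of that segment with delay
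\[
\mu(Z,a)+(p-1)\psi,
\]
where $\psi$ is uniform on $\{0,\dots,15\}$ and is chosen independently for each person and test. All delays are less than $L=64m$.

Suppose $c,c',c'',\delta$ violate (A). Reduce the delays modulo $p-1$ and apply Lemma~\ref{lem:poly} with $\alpha=\gamma^\delta$ in each segment. This shows that $c'$ and $c''$ have the same block, a contradiction. So (A) always holds.

Four distinct persons receive four prescribed columns with probability at most $16^{-4w}$. By Lemma~\ref{lem:count} with $P=16$, the expected number of violations of (B) is at most $(192t+4)^4(13/8)^t$. This is at most $1.7^t/2\le n_0/2$ once $t$ exceeds an absolute constant. Fix an outcome with at most $n_0/2$ violations, delete one person from each, and apply Lemma~\ref{lem:criterion}.
\end{IEEEproof}

\begin{cor}
\label{cor:delay}
Let $R_\ell$ be the upper limit, as $t\to\infty$, of the best rate of a $(t,n,2)$-tropical code with maximum delay at most $\ell$. As $\ell\to\infty$,
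\[
\frac1{2(\ell+2)\ln2}\le1-R_\ell\le O\Big(\frac{\log\ell}{\ell}\Big).
\]
\end{cor}

\begin{IEEEproof}[\bf Proof]
Theorem~\ref{thm:converse} gives $R_\ell\le1+\log\big(1-\frac1{2(\ell+2)}\big)$, which implies the left inequality. For the right one, let $m$ be the largest even integer with $64m\le\ell$. Theorem~\ref{thm:delay} and $\binom m{m/2}\ge2^m/(m+1)$ give $R_\ell\ge1-\frac1m\log(4m(m+1))$.
\end{IEEEproof}

\section{Comparison}

For $d=2$ and $n\to\infty$, the available constructions compare as follows.
\begin{enumerate}
\item Repeating the tests of a largest antichain, as in~\cite{KW}, uses $(2+o(1))\log n$ tests. The bound for the random designs of~\cite{KW} is $(8e\ln2+o(1))\log n\approx15.1\log n$ at fixed failure probability.
\item The codes of~\cite{WGV} use $(1+o(1))\log n$ or about $1.01\log n$ tests. In both cases the resulting bound on the number of batches grows with $n$.
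\item Theorem~\ref{thm:main} uses about $1.048\log n$ tests with $15$ batches, and about $1.018\log n$ tests with $40$ batches. By Theorem~\ref{thm:converse}, no design or schedule with that many batches has a smaller leading constant.
\end{enumerate}
For example, $1/\log\beta_{73}<1.01<1/\log\beta_{72}$, and $74$ does not divide $360360$. So the benchmark of $1.01\log n$ tests from~\cite{WGV} can be met for all large $n$ with $73$ batches per test, and cannot be met with $72$.

Theorem~\ref{thm:converse} holds for arbitrary designs, while the codes of Theorem~\ref{thm:main} are doubly disjunct. For $d=2$ and the values of $q$ covered here, the restriction to doubly disjunct designs made in~\cite{KW} therefore costs nothing in rate.

Finally, taking $m=t$ in Theorem~\ref{thm:delay}, for large even $t$, screens at least $\frac1{8t}\binom t{t/2}$ people. This is within a factor $8$ of the Graham--Sloane guarantee, with maximum delay $O(\log n)$ in place of $O(n)$. By Theorem~\ref{thm:converse}, every code of that size needs maximum delay $\Omega(\log n/\log\log n)$.

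\section{Conclusion}

For two infected persons and $q$ batches per test, the nonadaptive zero-error capacity is $\log(2-\frac1{q+1})$ whenever $q+1$ does not divide $360360$. We have not determined the capacity for the finitely many remaining $q$. The case $q=1$ is the classical problem of binary nonadaptive testing with two defectives. For a fixed maximum delay $\ell$, our bounds on the loss in rate still differ by a factor of order $\log\ell$. Both constructions are probabilistic, and we do not give efficient decoders for them.

\end{document}
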